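# Stable-Set and Coloring bounds based on clique cuts: the threshold of approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pucher and Rendl tighten the theta bounds on the stability number and the chromatic number by cutting planes derived from cliques. We show that, unless P = NP, no polynomial-time algorithm can tell whether these cuts close the entire gap or have no effect at all. For every fixed $\varepsilon>0$ this holds on $n$-vertex graphs whose stability and chromatic numbers are known and differ from the theta bounds by a factor of at least $n^{1/3-\varepsilon}$. The exponent is best possible, because both tightened bounds can be approximated within $O(n^{1/3})$ in polynomial time. For stability number two the Stable-Set bound is exact. For stability number three we show that neither bound can be approximated within $n^{1/9-\varepsilon}$ in polynomial time, unless P = NP.

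## 1 Introduction

Throughout, $G$ is a simple graph with vertex set $V$, $|V|=n$, adjacency matrix $A$ and complement $\overline G$. Its stability number, clique number and chromatic number are $\alpha(G)$, $\omega(G)$ and $\chi(G)$. The theta function of Lovász [15],
$$\vartheta(G)=\max\{\langle J,X\rangle : X\succeq0,\ \operatorname{trace}(X)=1,\ X_{ij}=0\ \ \forall [i,j]\in E(G)\},$$
and its refinements $\vartheta^+$ by Schrijver [18] and $\vartheta^-$ by Szegedy [19] give bounds on $\alpha$ and $\chi$ which are computable in polynomial time to any fixed precision.

Pucher and Rendl [16] obtain the two refinements from the programs
$$Q(t):\quad \min \tfrac12\langle A,X\rangle :\ X\succeq0,\ X\ge0,\ \operatorname{trace}(X)=t,\ Xe=t\operatorname{diag}(X),$$
$$P(t):\quad \min \tfrac12\langle A,Y\rangle :\ Y\succeq \tfrac1tJ,\ Y\ge0,\ \operatorname{diag}(Y)=e,$$
where $t\ge1$. The first has value zero exactly for $t\le\vartheta^+(G)$, the second exactly for $t\ge\vartheta^-(G)$. With $x=\operatorname{diag}(X)$, they then add the *clique cuts*
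$$\sum_{i\in C}X_{ij}\le x_j, \tag{1}$$
$$\sum_{i\in C\cup C'}x_i\le 1+\sum_{i\in C,\ j\in C'}X_{ij}, \tag{2}$$
$$\sum_{i\in C}Y_{ij}\le1. \tag{3}$$
Here $C,C'$ range over disjoint cliques, and $j\notin C$ in (1) and (3).

Let $\beta(G)$ be the largest $t$ for which $Q(t)$ with (1) and (2) has value zero. Let $\gamma(G)$ be the smallest $t$ for which $P(t)$ with (3) has value zero.

The cuts come from the exact subgraph constraints $X_I\in\mathrm{STAB}^2(G_I)$ and $Y_I\in\mathrm{COL}(G_I)$, see [1], for certain subgraphs with stability number two. We also consider a much larger family. For $r\ge2$, define $\beta_r$ and $\gamma_r$ like $\beta$ and $\gamma$, but impose the exact subgraph constraint for *every* $I\subseteq V$ with $\alpha(G_I)\le r$ or $|I|\le n^{1/3}$. Then
$$\alpha\le\beta_r\le\beta\le\vartheta^+\le\vartheta(G),\qquad \vartheta(\overline G)\le\vartheta^-\le\gamma\le\gamma_r\le\chi. \tag{4}$$

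The cuts perform well in the experiments of [16, 17]. The implementation in [16] lists all maximal cliques, and for larger graphs it is suggested there to limit the clique size. This raises the question of how well $\beta$ and $\gamma$ can be estimated in polynomial time.

Inequalities (1) and (2) were found earlier, in a linear setting, by Giandomenico, Letchford, Rossi and Smriglio [10]. A related semidefinite relaxation is studied in [3]. Separating (1) is a weighted clique problem, and Grötschel, Lovász and Schrijver [11] show that optimization over the ordinary clique inequalities is NP-hard. Busygin and Pasechnik [5] show that it is NP-hard to recognize $\alpha(G)=\chi(\overline G)$. Gaar and Pucher [9] prove that exact subgraph constraints of order up to about $\sqrt n/2$ leave $\vartheta$ unchanged on Paley graphs. We are not aware of published inapproximability results for $\beta$ or $\gamma$.

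We prove three results, for fixed $\varepsilon>0$ and $r\ge 2$.

* Unless P = NP, one cannot distinguish in polynomial time between the case $\beta=\alpha$, $\gamma=\chi$ and the case $\beta_r=\vartheta(G)$, $\gamma_r=\vartheta(\overline G)$. This holds even if the ends of both chains in (4) are given and are a factor of at least $n^{1/3-\varepsilon}$ apart (Theorem 12).
* On graphs with $\alpha(G)=3$, neither $\beta$ nor $\gamma$ can be approximated within $n^{1/9-\varepsilon}$ unless P = NP (Theorem 16).
* The exponent $1/3$ is optimal, since $\vartheta^+$ and $\vartheta^-$ are always within $O(n^{1/3})$ of $\beta$ and $\gamma$ (Theorem 18).

Our notation is that of [16]. Thus $e$ and $J$ are the all-ones vector and matrix, $E_i=e_ie_i^T$ and $E_{i,j}=(e_i+e_j)(e_i+e_j)^T$. The identity matrix is $\mathrm{Id}$. The subgraph and the principal submatrix on $I$ are $G_I$ and $X_I$. The polytope $\mathrm{STAB}^2(G)$ is the convex hull of the matrices $vv^T$, where $v$ is the incidence vector of a stable set. The polytope $\mathrm{COL}(G)$ is the convex hull of the matrices $\sum_l v_lv_l^T$ belonging to partitions of $V$ into any number of stable sets. To *approximate* a parameter within $\rho$ means to compute, in polynomial time, an interval $[z,\rho z]$ containing it.

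## 2 Two conditions on the cuts

We start with a condition under which the cuts are strong.

**Lemma 1.** *Suppose that the neighborhood of every vertex of $\overline G$ induces an $(s-1)$-colorable subgraph of $\overline G$. Then $\beta(G)\le s$ and $\gamma(G)\ge n/s$.*

*Proof.* Solutions of value zero vanish on the edges of $G$. The other off-diagonal positions in row $j$ split into at most $s-1$ cliques of $G$. Hence (1) gives $tx_j=(Xe)_j\le sx_j$ for all $j$, and so $t\le s$. Likewise (3) gives $n^2/t\le e^TYe\le sn$. ∎

**Corollary 2.** *If $\alpha(G)\le2$, then $\beta(G)=\alpha(G)$ and $n/2\le\gamma(G)\le n$.*

*Proof.* The graph $\overline G$ is triangle-free, so Lemma 1 applies with $s=\alpha(G)$. ∎

For the opposite direction, call a symmetric matrix $U$ a *$t$-matrix* of $G$ if
$$U\succeq0,\quad U\ge0,\quad \operatorname{diag}(U)=e,\quad Ue=te,\quad U_{ij}=0\ \ \forall[i,j]\in E(G).$$
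Since $e$ is an eigenvector, $U\succeq\frac tnJ$. Therefore $X=\frac tnU$ is feasible for $Q(t)$ and $Y=U$ is feasible for $P(n/t)$, both with value zero. We write
$$U_j(I)=\sum_{i\in I\setminus\{j\}}U_{ij}.$$
As in [16] and [9], the next proof uses only stable sets with at most two vertices.

**Lemma 3.** *Let $U,X,Y$ be as above. If $|I|\le n/t$ and $U_j(I)\le\frac12$ for all $j\in I$, then $X_I\in\mathrm{STAB}^2(G_I)$ and $Y_I\in\mathrm{COL}(G_I)$.*

*Proof.* With all indices in $I$, we have
$$X_I=\sum_{i<j}X_{ij}E_{i,j}+\sum_j\tfrac tn\bigl(1-U_j(I)\bigr)E_j .$$
The coefficients are nonnegative, vanish on edges of $G$, and sum to at most $|I|t/n\le1$. We give the remaining weight to the empty set.

Next, view the off-diagonal entries of $Y_I$ as weights on the edges of $\overline{G_I}$. The weight at each vertex is at most $\frac12$. An odd set $S$ with $|S|\ge3$ therefore spans weight at most $|S|/4\le(|S|-1)/2$. By Edmonds' description of the matching polytope [7], the weights are a convex combination of matchings. Each matching, completed by singletons, is a coloring of $G_I$. ∎

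## 3 Graphs with known theta function

To show that the cuts have no effect, we need an *optimal* solution of the theta program which satisfies them. We combine two known graphs. The first fixes the value of $\vartheta$, and the second spreads an optimal solution over many small entries.

Let $g=2^h\ge4$, $W=\mathbb F_2^{2h}\setminus\{0\}$ and $\nu=|W|=g^2-1$. Fix a nondegenerate alternating form $\langle\cdot,\cdot\rangle$ on $\mathbb F_2^{2h}$. The symplectic graph $\mathrm{Sp}$ joins distinct $w,w'\in W$ if $\langle w,w'\rangle=0$. Put $\Phi_{ww'}=(-1)^{\langle w,w'\rangle}$ and
$$T=\frac{g\,\mathrm{Id}+\Phi+J}{g+2},\qquad T'=\frac{g\,\mathrm{Id}-\Phi+J}{g}.$$
Both matrices have unit diagonal. Off the diagonal, $T$ equals $2/(g+2)$ on the edges of $\mathrm{Sp}$ and is zero elsewhere. The matrix $T'$ vanishes on the edges of $\mathrm{Sp}$. The following facts are standard.

**Lemma 4.** *We have $\alpha(\mathrm{Sp})\le2h+1$, $T\succeq0$, $Te=(g-1)e$ and $T'\succeq J/(g-1)$.*

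*Proof.* A stable set of size $m$ has Gram matrix $J-\mathrm{Id}$ over $\mathbb F_2$. Its rank is at least $m-1$ and at most $2h$.

The matrix $((-1)^{\langle w,w'\rangle})$ indexed by all of $\mathbb F_2^{2h}$ is symmetric with square $g^2\mathrm{Id}$. Its rows for $w\neq0$ sum to zero. Hence $-g\,\mathrm{Id}\preceq\Phi\preceq g\,\mathrm{Id}$ and $\Phi e=-e$. It follows that $T,T'\succeq0$, $Te=(g-1)e$ and $T'e=(g+1)e$. In particular $T'\succeq\frac{g+1}{\nu}J=J/(g-1)$. ∎

Let $[k]=\{1,\dots,k\}$. Let $K$ be the graph on $[k]\times W$ in which $(u,w)$ and $(u',w')$ are adjacent if $u\ne u'$ or $[w,w']\in E(\mathrm{Sp})$. Until the end of Section 5 we set
$$t=k(g-1).$$

**Lemma 5.** *If $G$ has a $t$-matrix and there is a homomorphism $\pi:\overline G\to K$, then $\vartheta(G)=t$ and $\vartheta(\overline G)=n/t$.*

*Proof.* By Lemma 4, $\mathrm{Id}_k\otimes T'\succeq \mathrm{Id}_k\otimes J/(g-1)\succeq J/t$. So the matrix $Z_{ij}=(\mathrm{Id}_k\otimes T')_{\pi(i)\pi(j)}$ satisfies $Z\succeq J/t$. It has unit diagonal and vanishes on the edges of $\overline G$. Every $X$ feasible for $\vartheta(G)$ thus has $\langle J,X\rangle\le t\langle Z,X\rangle=t$. If $U$ is a $t$-matrix, then $U/n$ attains this value.

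Since $U$ has value zero in $P(n/t)$, we get $\vartheta(\overline G)\le\vartheta^-(G)\le n/t$. Equality follows from $\vartheta(G)\vartheta(\overline G)\ge n$, see [15]. ∎

Now let $q$ be a power of two, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. A *line of slope* $\sigma\in\mathbb F_q$ is a translate of $\mathbb F_q\cdot(1,\sigma,\sigma^2)$ in $\mathbb F_q^3$. Only these sets are called lines. Let $\Gamma$ be the graph on $\mathbb F_q^3$ which joins $i$ and $j$ if
$$i-j=\lambda(\sigma,\sigma^2,\sigma^3)\quad\text{with }\sigma\ne0,\ \operatorname{Tr}(\lambda)=1,$$
and let $B$ be its adjacency matrix. This is Kopparty's version [13] of Alon's triangle-free graph [2]. We prove the properties that we need. The first coordinate of a point $i$ is denoted by $i_1$.

**Lemma 6.**

(a) *Two points lie on at most one line, and three pairwise collinear points lie on a common line. The graph $\Gamma$ is bipartite on each line.*

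(b) *For $c\ne i_1$, the point $i$ has exactly $q/2$ neighbors with first coordinate $c$.*

(c) *If $v,v'\perp e$, then $|v^TBv'|\le\frac{3q}2\|v\|\|v'\|$.*

*Proof.* (a) Any three of the vectors $(1,\sigma,\sigma^2)$ are linearly independent, which gives the first two claims. A line of slope $0$ contains no edge. On a line of slope $\sigma\neq0$, the value $\operatorname{Tr}(i_1/\sigma)$ defines a bipartition.

(b) Each of the $q/2$ elements $\lambda$ of trace one determines a unique $\sigma\neq0$ with $\lambda\sigma=i_1-c$.

(c) The additive characters form an orthogonal eigenbasis of $B$. For $\xi\neq0$ put $f(\sigma)=\xi_1\sigma+\xi_2\sigma^2+\xi_3\sigma^3$. The eigenvalue of the character indexed by $\xi$ is
$$\sum_{\sigma\ne0}\sum_{\lambda}\frac{1-(-1)^{\operatorname{Tr}\lambda}}2(-1)^{\operatorname{Tr}(\lambda f(\sigma))}=\frac q2\Bigl(|\{\sigma\ne0:f(\sigma)=0\}|-|\{\sigma\ne0:f(\sigma)=1\}|\Bigr).$$
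Both sets have at most three elements. ∎

We now place an arbitrary graph $F$ on the lines. Putting graphs on the lines of a triangle-free geometry is also the idea of Conlon's construction [6].

Let $a,g,k$ be powers of two with $g\ge4$ and
$$s:=2ag^2\le k,$$
and put $q=4kg^2$. Let $F$ be a graph on $[k]$. Choose $D\subseteq\mathbb F_q$ with $|D|=4k\nu$ and identify it with $[k]\times W\times[4]$. Since $s$ divides $k$, we can partition $D$ into *blocks* of size $s$ on which the second and third components are constant. Set $V=D\times\mathbb F_q^2$, so that
$$n=4k\nu q^2\le q^3,\qquad n/t=4(g+1)q^2. \tag{5}$$
A point $i\in V$ with $i_1=(u,w,b)$ has the *label* $\pi(i)=(u,w)$. From now on lines are restricted to $V$. Each line contains exactly four points with each label.

Define a graph $H$ on $V$ as follows. Two points $i,j$ are adjacent if they lie on a line, say of slope $\sigma$, their labels $(u,w)$ and $(u',w')$ are adjacent in $K$, and one of the following holds:

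* (i) $\sigma\ne0$ and $[i,j]\in E(\Gamma)$;
* (ii) $\sigma\ne0$, and either $u=u'$ or $[u,u']\in E(F)$;
* (iii) $\sigma=0$ and $i_1,j_1$ belong to the same block.

We set $G=G(F)=\overline H$. The edges of type (i) will carry the optimal solution, those of type (ii) encode $F$, and those of type (iii) provide a stable set and a coloring of $G$.

**Lemma 7.** *For every $F$, the graph $G$ has a $t$-matrix $U$ whose off-diagonal entries are at most $1/(gq)$ and vanish outside the edges of $\Gamma$. Moreover $\vartheta(G)=t$ and $\vartheta(\overline G)=n/t$.*

*Proof.* Put $p=1/(g+1)=(g-1)/\nu$ and
$$R=T-\mathrm{Id}-pJ,\qquad M=pJ+\mathrm{Id}_k\otimes R .$$
All entries of $R$ lie in $[-p,p]$. The matrix $M$ is indexed by labels. Its entries lie in $[0,2/g]$ and vanish outside the edges of $K$. By Lemma 4, $T-pJ\succeq0$ and $(T-pJ)e=0$. Hence $\mathrm{Id}+M=pJ+\mathrm{Id}_k\otimes(T-pJ)$ is positive semidefinite, with row sums $pk\nu=t$.

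Define $U_{ii}=1$ and
$$U_{ij}=\frac1{2q}B_{ij}M_{\pi(i)\pi(j)}\qquad(i\ne j).$$
These entries lie in $[0,1/(gq)]$ and are nonzero only on edges of type (i).

By Lemma 6(b), each point has exactly $2q$ neighbors in $\Gamma$ with any given label other than its own. So $U$ acts as $\mathrm{Id}+M$ on the vectors which depend only on the label. In particular $Ue=te$, and $U$ is positive semidefinite on this invariant subspace.

Its orthogonal complement consists of the vectors $v$ which sum to zero on every label class. Let $v_{u,w}$ be the part of such a $v$ on the class $(u,w)$, extended by zeros to $\mathbb F_q^3$, and let $v_u=\sum_wv_{u,w}$. Then
$$2q\,v^T(U-\mathrm{Id})v=p\,v^TBv+\sum_{u,w}v_{u,w}^TB\Bigl(\sum_{w'}R_{ww'}v_{u,w'}\Bigr).$$
All vectors here are orthogonal to $e$. The $v_{u,w}$ have disjoint supports, so the vector in parentheses has norm at most $p\|v_u\|$, and $\sum_w\|v_{u,w}\|\le g\|v_u\|$. By Lemma 6(c), the right-hand side has absolute value at most
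$$\tfrac{3q}2\,p(1+g)\|v\|^2=\tfrac{3q}2\|v\|^2 .$$
Thus $v^TUv\ge\frac14\|v\|^2$, and $U$ is a $t$-matrix. Finally, $\pi$ is a homomorphism from $H$ to $K$, so Lemma 5 applies. ∎

## 4 Hardness of the strengthened bounds

The theta bounds of $G=G(F)$ do not depend on $F$. We first check that the same is true of $\alpha(G)$ and $\chi(G)$, provided $F$ has no large clique.

**Lemma 8.** *We have $\alpha(G)\ge s$ and $\chi(G)\le n/s$. Both hold with equality if $\omega(F)\le a$.*

*Proof.* The edges of type (iii) partition $V$ into cliques of $H$ of size $s$. This gives the inequalities.

Let $\omega(F)\le a$. By Lemma 6(a), every clique of $H$ lies on a line. If the slope is zero, the clique has at most $s$ points. Otherwise it splits into two parts without edges of $\Gamma$. Within each part the labels are distinct, and their first components form a clique of $F$. So the clique has at most $2a\nu\le s$ points. Hence $\alpha(G)=s$, and then $\chi(G)\ge n/s$. ∎

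The effect of the cuts does depend on $F$, as the next two lemmas show.

**Lemma 9.** *If $\chi(F)\le a$, then every neighborhood in $H$ is $(s-1)$-colorable, and $\beta(G)=\alpha(G)=s$, $\gamma(G)=\chi(G)=n/s$.*

*Proof.* On a line of slope zero, $H$ is a disjoint union of cliques of size $s$. On any other line, color a point with label $(u,w)$ by its side in the bipartition of $\Gamma$, the color of $u$ in $F$, and $w$. This is a proper coloring of $H$ on the line with at most $2a\nu\le s$ colors.

Consequently the neighbors of a point $j$ on any one line are $(s-1)$-colorable. By Lemma 6(a), neighbors on different lines through $j$ are not adjacent. So the whole neighborhood is $(s-1)$-colorable. The equalities follow from Lemmas 1 and 8 and from (4). ∎

**Lemma 10.** *Let $U$ be the matrix of Lemma 7. The inequalities*
$$|I|\le\frac n{8t},\qquad U_j(I)\le\frac12\quad\forall j\in V \tag{6}$$
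*hold whenever $|I|\le n^{1/3}$. If*
$$\alpha(F)\le a\quad\text{and}\quad\bigl(4a(2h+1)+1\bigr)^r\le g/2, \tag{7}$$
*they also hold whenever $\alpha(G_I)\le r$, and then $\beta_r(G)=t$ and $\gamma_r(G)=n/t$.*

*Proof.* If $|I|\le n^{1/3}\le q$, then $U_j(I)\le1/g$, and (6) follows from (5).

Assume (7), and consider a clique of $G$ on a line of nonzero slope. By (ii), the first components $u$ of its labels form a stable set of $F$. For fixed $u$, the second components form a stable set of $\mathrm{Sp}$. So the clique has at most $c=4a(2h+1)$ points.

By the Erdős–Szekeres bound on Ramsey numbers, a graph with $\alpha\le r$ and $\omega\le c$ has fewer than $\binom{r+c}r\le(c+1)^r$ vertices. A set $I$ with $\alpha(G_I)\le r$ therefore meets each line of nonzero slope in at most $g/2$ points.

The $q^2$ lines of slope $1$ partition $V$, so $|I|\le gq^2/2\le n/(8t)$. Row $j$ of $U$ is supported on the $q-1$ lines of nonzero slope through $j$, so
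$$U_j(I)\le(q-1)\cdot\frac g2\cdot\frac1{gq}\le\frac12 .$$
By Lemma 3, $\beta_r(G)\ge t$ and $\gamma_r(G)\le n/t$. Equality follows from Lemma 7 and (4). ∎

We reduce from the gap problem of Feige and Kilian [8], in the derandomized form due to Zuckerman [20, proof of Theorem 1.2].

**Theorem 11 ([8, 20]).** *For every $\delta>0$ it is NP-hard to distinguish $m$-vertex graphs $F_0$ with $\chi(F_0)\le m^\delta$ from those with $\alpha(F_0)\le m^\delta$.*

We can now prove the main result.

**Theorem 12.** *Fix $\varepsilon>0$ and an integer $r\ge2$. Consider $n$-vertex graphs $G$, given together with integers $s,t$ such that*
$$\alpha(G)=s,\quad\chi(G)=\frac ns,\quad\vartheta(G)=t,\quad\vartheta(\overline G)=\frac nt,\quad\frac ts\ge n^{1/3-\varepsilon}.$$
*Unless P = NP, no polynomial-time algorithm distinguishes the following two cases.*

* *All: $\beta(G)=\alpha(G)$ and $\gamma(G)=\chi(G)$.*
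* *Nothing: $\beta_r(G)=\beta(G)=\vartheta(G)$ and $\gamma_r(G)=\gamma(G)=\vartheta(\overline G)$.*

*Proof.* We may assume $\varepsilon<1/3$. Let $F_0$ be an instance of Theorem 11 for $\delta=\varepsilon/(3r+5)$, with $m$ sufficiently large. Choose powers of two $k$ and $a$ with
$$m\le k<2m,\qquad 2m^\delta\le a<4m^\delta,$$
and put $g=a^{r+1}$. Obtain $F$ by giving $k-m$ distinct vertices of $F_0$ a nonadjacent twin. Then $\chi(F)\le a$ in the first case of Theorem 11, and $\alpha(F)\le a$ in the second.

Compute $\vartheta(\overline F)$ with error at most $\frac14$. If the result exceeds $a+\frac12$, then $\chi(F)>a$ and the instance is decided. Otherwise $\omega(F)\le\vartheta(\overline F)<a+1$, so $\omega(F)\le a$.

For large $m$ we have
$$s\le16ag^3=16a^{3r+4}\le m^\varepsilon\le k .$$
Thus $G=G(F)$ is defined, and it can be built in time polynomial in $m$. Lemmas 7 and 8 give the four stated values. By (5),
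$$\frac ts=\frac{k(g-1)}{2ag^2}\ge\frac k{4ag}=\frac q{16ag^3}\ge n^{1/3-\varepsilon}.$$
Since $h=(r+1)\log_2a$, the second condition in (7) holds for large $m$. By Lemmas 9 and 10, the two cases of Theorem 11 lead to the cases All and Nothing, respectively. ∎

Applying the theorem with $\varepsilon/2$ gives the following.

**Corollary 13.** *For fixed $\varepsilon>0$ and $r\ge2$, none of $\beta,\gamma,\beta_r,\gamma_r$ can be approximated within $n^{1/3-\varepsilon}$ unless P = NP.*

**Remark 14.** Taking $F$ edgeless, with the parameters above, gives explicit graphs on which both strengthened bounds are exact and $t/s\ge n^{1/3-\varepsilon}$. By Lemmas 3 and 10, the exact subgraph constraints on all sets of at most $n^{1/3}$ vertices leave both theta bounds of these graphs unchanged. In particular, restricting the cuts to cliques of size at most $n^{1/3}/2$ can lose their entire effect.

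## 5 Graphs with stability number three

By Corollary 2, both bounds are easy to estimate when $\alpha(G)\le2$. We show that this ends at $\alpha(G)=3$.

We use a graph of Bishnoi, Ihringer and Pepe [4, Lemma 5, Theorems 7 and 9 with its proof]. For each odd prime $\ell$ they construct explicitly a $K_4$-free graph $\Lambda$ with the following properties.

* It has $N=(1+o(1))\ell^3/2$ vertices and is regular of degree $d=(1+o(1))\ell^2/2$. Its other eigenvalues have absolute value at most $\ell$.
* Each neighborhood $\Lambda(y)$ induces a regular graph of degree $(1+o(1))\ell/2$, whose other eigenvalues have absolute value at most $\sqrt\ell$.

Let $t$ be sufficiently large, choose a prime $\ell$ with $144t^2\le\ell\le288t^2$, and put $\eta=1/(4t)$. In $\Lambda$ and in each neighborhood, the nontrivial eigenvalues have absolute value at most $3/\sqrt\ell\le\eta$ times the degree. The expander mixing lemma [14, Theorem 2.11] gives:

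> $(*)$ In each of these graphs, any two sets which both contain more than an $\eta$-fraction of the vertices are joined by an edge.

Let $G=G(F)=\overline H$. Let $H'$ be the graph on $V\times V(\Lambda)$ in which $(i,z)$ and $(j,y)$ are adjacent if $[i,j]\in E(H)$ and $[z,y]\in E(\Lambda)$. Put $G'=\overline{H'}$ and $n'=nN$.

**Lemma 15.** *We have $\alpha(G')=3$, $\vartheta(G')=t$ and $\vartheta(\overline{G'})=n'/t$. If $\chi(F)\le a$, then $\beta(G')\le s$ and $\gamma(G')\ge n'/s$. If (7) holds, then $\beta(G')=t$ and $\gamma(G')=n'/t$.*

*Proof.* Both $H$ and $\Lambda$ contain triangles, and $\Lambda$ is $K_4$-free. Hence $\omega(H')=3$.

Let $B_\Lambda$ be the adjacency matrix of $\Lambda$, and set
$$U'=\mathrm{Id}+(U-\mathrm{Id})\otimes\tfrac1dB_\Lambda .$$
Its eigenvalues have the form $1+\mu\lambda$, where $-1\le\mu\le t-1$ and either $\lambda=1$ or $|\lambda|\le\eta$. So $U'\succeq0$. The matrix $U'$ is nonnegative, has unit diagonal and row sums $t$, and vanishes on the edges of $G'$. It is therefore a $t$-matrix. The homomorphisms $H'\to H\to K$ and Lemma 5 give the theta values.

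If $\chi(F)\le a$, the colorings of the neighborhoods in Lemma 9 pull back to $H'$, and Lemma 1 applies.

Now assume (7). Let $C$ be a clique of $G'$ and put $C_i=\{z:(i,z)\in C\}$. By $(*)$, the set $\{i:|C_i|>\eta N\}$ is a clique of $G$. So (6) yields
$$|C|\le\frac n{8t}N+n\eta N\le\frac{n'}{2t}.$$
For $X=\frac t{n'}U'$, the left-hand side of (2) is therefore at most $1$, and (2) holds.

Fix a vertex $(j,y)$. Applying $(*)$ inside $\Lambda(y)$ shows that $I=\{i:|C_i\cap\Lambda(y)|>\eta d\}$ is a clique of $G$. By (6),
$$U'_{(j,y)}(C)=\sum_{i\ne j}U_{ij}\frac{|C_i\cap\Lambda(y)|}d\le U_j(I)+\eta(t-1)\le\frac34 .$$
Thus $X$ satisfies (1), and $Y=U'$ satisfies (3). The last claim follows from (4). ∎

**Theorem 16.** *Fix $\varepsilon>0$. Unless P = NP, neither $\beta$ nor $\gamma$ can be approximated within $n^{1/9-\varepsilon}$ on $n$-vertex graphs with stability number three.*

*Proof.* Assume $\varepsilon<1/9$. Use the reduction of Theorem 12 with $r=2$, and output $G'$ instead of $G$. By Lemma 15, each of the two bounds differs by a factor of at least $t/s$ between the two cases. From (5) and $t\le q$ we get $t^3\le n$. Hence $n'\le n\ell^3\le288^3n^3$, and for large instances $t/s\ge n^{1/3-\varepsilon}>(n')^{1/9-\varepsilon}$. ∎

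**Remark 17.** Lemma 15 does not need $\omega(F)\le a$. Taking $F$ complete gives, without any complexity assumption, arbitrarily large graphs with $\alpha(G')=3$ and $\beta(G')=\vartheta(G')\ge(n')^{1/9-\varepsilon}$.

## 6 Optimality of the exponent

Finally, we show that $1/3$ cannot be increased in Theorem 12. In this section $G$ is arbitrary. The Cauchy–Schwarz step below is the one behind the bound $\vartheta(G)=O(n^{1/3})$ of Kashin and Konyagin [12] for $\alpha(G)=2$. The rescaling of $X$ is taken from [16, Section 3].

**Theorem 18.** *Every $n$-vertex graph satisfies*
$$\beta(G)\le\vartheta^+(G)\le3n^{1/3}\beta(G),\qquad\vartheta^-(G)\le\gamma(G)\le n^{1/3}\vartheta^-(G).$$

*Proof.* The left inequalities are part of (4). Recall from [16, Section 3] that
$$\vartheta^+(G)=\max\{e^Tx: X\succeq xx^T,\ \operatorname{diag}(X)=x,\ X\ge0,\ X_{ij}=0\ \ \forall[i,j]\in E(G)\},$$
and that every optimal solution satisfies $Xe=\vartheta^+(G)x$.

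Put $\theta=\vartheta^+(G)$ and $\tau=\theta/(2n)$. Take an optimal solution. If it has an entry $x_j<\tau$, delete $j$ from the graph and repeat. Each deletion lowers the optimum by less than $\tau$. We end with an induced subgraph of optimum $t\ge\theta/2$, and a solution $X$ with $Xe=tx$ and all $x_j\ge\tau$.

For a clique $C$ of this subgraph write $x(C)=\sum_{i\in C}x_i$. From $X\succeq xx^T$ we get $x(C)^2\le\sum_{i,j\in C}X_{ij}=x(C)$, so $x(C)\le1$. By Cauchy–Schwarz,
$$\sum_{i\in C}X_{ij}\le\sqrt{x(C)\,x_j}\le x_j/\sqrt\tau. \tag{8}$$

Let $\lambda=\frac12\sqrt{\theta/n}$, so that $\lambda\le\min\{\frac12,\sqrt\tau\}$. We claim that $\beta(G)\ge\lambda t$. This is clear if $\lambda t\le1$. Otherwise put $\mu=(\lambda t-1)/(t-1)\in(0,\lambda]$ and
$$X'=\lambda\bigl(\mu X+(1-\mu)\operatorname{Diag}(x)\bigr),$$
extended by zeros on the deleted vertices. Then $\operatorname{diag}(X')=\lambda x$ and $X'e=\lambda t\operatorname{diag}(X')$. So $X'$ is feasible for $Q(\lambda t)$ with value zero. It satisfies (1) by (8) and $\mu\le\sqrt\tau$. It satisfies (2) because the left-hand side is at most $2\lambda\le1$. This proves the claim.

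Hence $\beta(G)\ge\theta^{3/2}/(4\sqrt n)$. Since $\beta(G)\ge1$, we obtain $\theta\le(16n\beta(G)^2)^{1/3}\le3n^{1/3}\beta(G)$.

For Coloring, let $t=\vartheta^-(G)$ and let $Y$ have value zero in $P(t)$. A clique $C$ has at most $t$ vertices, so Cauchy–Schwarz gives $\sum_{i\in C}Y_{ij}\le\sqrt{|C|}\le\sqrt t$. The matrix
$$Y'=t^{-1/2}Y+(1-t^{-1/2})\,\mathrm{Id}$$
therefore satisfies (3). It is feasible for $P(t^{3/2})$ with value zero, so $\gamma(G)\le t^{3/2}$. Together with $\gamma(G)\le n$, this gives $\gamma(G)=\gamma(G)^{2/3}\gamma(G)^{1/3}\le t\,n^{1/3}$. ∎

**Remark 19.** In [16] the cuts (1) and (2) are also added directly to the above program for $\vartheta^+$. The resulting bound lies between $\beta$ and $\vartheta^+$. Lemma 1 holds for it too, since $(e^Tx)^2\le e^TXe\le s\,e^Tx$. Hence Theorems 12, 16 and 18 remain true with this bound in place of $\beta$.

## 7 Summary and Conclusion

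Assuming P ≠ NP, the approximability exponent of both clique-strengthened bounds is exactly $1/3$. In the worst case, no polynomial-time method estimates them better, by a factor $n^\varepsilon$, than ignoring the cuts. Under the same assumption one cannot even tell whether the cuts close the gap or do nothing. This remains so after adding exact subgraph constraints for all subgraphs with stability number at most any fixed $r$.

These results concern the values of these particular bounds. They do not exclude other tractable relaxations of equal or greater strength, just as the theta body is tractable although the weaker clique relaxation is not [11].

Two questions remain open. For graphs with stability number three we have placed the exponent between $1/9$ and $1/3$. For $\beta_r$ and $\gamma_r$ we have proved only the lower bound $1/3$, and the true exponent may grow with $r$.
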